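# Optimal Confidence Sets for Finite-Armed (Multinomial) Logistic Bandits via Compression-to-Confidence-Set Conversion

Claude

*Autonomous unpublished manuscript*

## The Plan

- (Multinomial) logistic bandits 101
- A smaller loss-based confidence set, with matching lower bounds
- Related work
- Improved regret for the optimistic algorithm
- Conclusion and future works

> Every large likelihood ratio is witnessed by a parameter with a short description. Counting these descriptions gives the optimal confidence radius for finite arm-sets. With binary rewards, the norm bound $S$ disappears and $\log t$ becomes $\log\log t$. With multinomial rewards, $S$ has a price, which we determine with its exact leading constant.

## 1. (Multinomial) Logistic Bandits 101

### Motivation

Optimistic algorithms for discrete feedback rely on confidence sets that hold at all times and under adaptive sampling. Lee, Yun and Jun [2024a] build such a set by competing with every parameter in a ball of radius $S$. When the learner chooses from a finite catalogue, far fewer competitors are needed.

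### Problem Setting

Let $\Theta\in\mathbb R^{M\times d}$ have rows $\Theta_1,\dots,\Theta_M$, and put $\Theta_0=0$. Define $p_i(x;\Theta)\propto e^{\langle\Theta_i,x\rangle}$ for $i=0,\dots,M$.

In round $t$, the learner uses the past to choose $x_t\in\mathcal X_t\subset\mathbb R^d$ and observes $r_t\sim p(x_t;\Theta_\star)$. The case $M=1$ is the logistic bandit, with link $\mu(z)=1/(1+e^{-z})$. Set

$$\mathcal L_t(\Theta)=-\sum_{s<t}\log p_{r_s}(x_s;\Theta),\qquad \mathcal L_t^{\min}=\inf_{\|\Theta\|_F\le S}\mathcal L_t(\Theta),\qquad \Lambda_t=\mathcal L_t(\Theta_\star)-\mathcal L_t^{\min}.$$

We study the convex sets
$$\mathcal C_t(\delta)=\{\Theta:\ \|\Theta\|_F\le S,\ \mathcal L_t(\Theta)-\mathcal L_t^{\min}\le\beta_t(\delta)^2\}.$$

### Assumptions

**Assumption 1.** Every arm has norm at most $1$.

**Assumption 2.** $\|\Theta_\star\|_F\le S$ for some $S\in[1,\infty]$. The value $S=\infty$ imposes no constraint.

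Fix nonrandom *menus* $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ with $\mathcal X_t\subseteq\mathcal A_t$, and let $K_t=\max\{d,|\mathcal A_t|\}$. The unit ball is always a valid menu, with $K_t=\infty$. If the arm-sets are subsets of a catalogue of $K\ge d$ arms, however they are chosen, we can take $K_t=K$. For exogenous contexts, condition on them and take $\mathcal A_t=\bigcup_{s\le t}\mathcal X_s$.

We write
$$D=dM,\qquad R_t=\min\{K_t,D\},\qquad \ell_t=\log(e+t/d),\qquad \bar S_t=S+\log(eK_tM).$$
The letters $C,C'$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

### The State of the Art

For $M=1$, the following squared radii are known.

- **Regret-to-confidence-set conversion** [Lee et al., 2024a, Theorem 1]:
$$10d\log\Big(\frac{St}{4d}+e\Big)+2(e-2+S)\log\frac1\delta.$$
- **Likelihood mixing** [Lee et al., 2024b]: $\log\frac1\delta+O(d\log(e+St/d))$. Clerico et al. [2025] and Kirschner et al. [2025] give refinements, which still grow logarithmically in $S$ and $t$.
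- **Fixed design** [Chardon et al., 2026]: $\log\frac1\delta+d\log(en/d)$. This is free of $S$, but it holds at one sample size $n$ and excludes adaptive sampling.
- **Unstructured arms** [Kaufmann and Koolen, 2021]: $O(\log\frac1\delta+K\log\log t)$, which is linear in $K$.

Can one set be anytime, adaptive, free of $S$ and logarithmic in $K$? Does the answer change when $M>1$?

## 2. Compression-to-Confidence-Set Conversion

### Main Theorem: A Smaller Radius for the (Multinomial) Logistic Loss

Define $B_t=\log\frac1\delta+H_t$, where
$$H_t=D\log\frac{eK_t}{d}+R_t\log\frac{R_t}{d}+d\log\ell_t+(R_t-d)\log\min\{\bar S_t,\ell_t\}.$$

**Theorem 1.** For every policy and every $\delta\in(0,1)$, we have $\mathbb P[\forall t\ge1:\Theta_\star\in\mathcal C_t(\delta)]\ge1-\delta$ with
$$\beta_t(\delta)^2=\min\left\{B_t+7D\log\frac{B_t}{D}+38D,\ \ \log\frac2\delta+\frac D2\log\Big(e+\frac{eS^2t}{2dD}\Big)\right\}.$$

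The first entry is the new bound. The second is the known Gaussian-mixture bound, which covers infinite menus. For binary rewards $R_t=d$, so
$$B_t=\log\frac1\delta+d\log\frac{eK_t}{d}+d\log\log\Big(e+\frac td\Big).$$
This contains neither $S$ nor any curvature constant. Taking $K_t=\max\{d,t\}$ recovers the order of the bound of Chardon et al., now uniformly in time.

To state optimality, let $\rho^\star$ be the smallest $\rho$ such that $\mathbb P[\exists t\le T:\Lambda_t>\rho]\le\delta$ for every fixed set of at most $K$ arms, every $\Theta_\star$ and every policy, under Assumptions 1–2. Any valid nonrandom, nondecreasing radius has $\beta_T^2\ge\rho^\star$.

**Theorem 2.** Let $K\ge d$ and $\delta\le1/4$.

**(a) The exact price of $S$.** Fix $d,M,K,\delta$. As $T\to\infty$, uniformly over $S\in[\sqrt d,\infty]$,
$$\rho^\star=d\log\log T+\big(\min\{K,dM\}-d\big)\log\min\{S,\log T\}+O(\log\log\log T).$$

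**(b) Exact leading constants for binary rewards.** If $M=1$, $S=\infty$ and $B_T\le d\ell_T/10$, then
$$|\rho^\star-B_T|\le Cd\log(2B_T/d).$$

**(c) The norm-free rate.** If $d\ge3$, $S=\infty$ and $T>\max\{dM^4,2KM\}$, then
$$\rho^\star\asymp\log\frac1\delta+dM\log\frac{eK}{d}+\min\{K,dM\}\log\log\Big(e+\frac Td\Big).$$

For example, if $S=(\log T)^\alpha$ with $\alpha>0$, the optimal coefficient of $\log\log T$ is $d+(\min\{K,dM\}-d)\min\{\alpha,1\}$. This transition comes from the nonlinearity of the model: a large parameter can make parallel arms informative about different outcomes.

### Proof Sketch of Theorem 1

1. Discard the arms of tiny leverage, and write the remaining loss as a sum of scalar convex functions.
2. Replace their conjugates by tangent lines. A vertex of the resulting problem witnesses a large likelihood ratio and involves at most $R_t$ arms.
3. Check that the discarded arms barely affect this witness.
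4. Count the witnesses. Only $d$ of their arms have unrestricted sample counts. The other log-counts lie in windows of length roughly $S$.

### Proof of Theorem 1

Let $\Phi_t(U)=\mathcal L_t(\Theta_\star)-\mathcal L_t(\Theta_\star+U)$. Steps 1–4 prove the following deterministic statement.

**Proposition 1.** Fix $T$ with $K_T<\infty$, a finite $S$, and $y\ge\log(eK_T/d)$. There is a nonrandom set $\mathcal G\subset\mathbb R^{M\times d}$ with
$$\log|\mathcal G|\le H_T+12D+5D\log y$$
such that, for all $t\le T$,
$$\Lambda_t>Dy+3D+1\quad\Longrightarrow\quad\exists U\in\mathcal G:\ \Phi_t(U)\ge Dy-1.$$

The set $\mathcal G$ may depend on $\Theta_\star$, since it is used only in the analysis. Drop the subscript $T$ from $K,R,\ell,\bar S$, and set
$$\lambda=Dy,\qquad P=K(M+1),\qquad \epsilon=1/y\le1,\qquad \gamma=D/P\le1,$$
$$\sigma=\frac1{16S^2P},\qquad Q=\frac{36\lambda^2(M+1)e^{2S}}{\sigma},\qquad \tau=\frac1{8MK^2Q}.$$
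Fix data for which $\Lambda_t>\lambda+3D+1$.

#### 1. Separating the loss

Suppose that arm $x$ has been played $N_x\ge1$ times. Write $N_x=\nu_xn_x$, where $n_x$ is a power of two and $\nu_x\in[1,2)$. Let $V=\sum_xn_xxx^\top$, and let $W$ be its range. For a set $\mathcal S$ of played arms, $V_{\mathcal S}$ denotes the corresponding partial sum.

Call $x$ *heavy* if $n_xx^\top V^\dagger x\ge\tau$, and *light* otherwise. Let $\mathcal H$ be the set of heavy arms. Each light arm satisfies $n_xxx^\top\preceq\tau V$, and $K\tau\le1/2$. Hence
$$V_{\mathcal H}\succeq V/2,\qquad V_{\rm light}\preceq2K\tau V_{\mathcal H}.\tag{1}$$
In particular, $\mathcal H$ spans $W$.

Put $p_{xi}=p_i(x;\Theta_\star)$ and $z_{xi}=\langle U_i,x\rangle$, with $U_0=0$. For a data-dependent linear functional $g$,
$$\Phi_t(U)=g(U)-\sum_xN_x\Psi_x(U),\qquad \Psi_x(U)=\log\sum_ip_{xi}e^{z_{xi}}-\sum_ip_{xi}z_{xi}.$$
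With $\phi(u)=e^u-1-u$, direct minimization gives
$$\Psi_x(U)=\min_{\alpha\in\mathbb R}\sum_ip_{xi}\,\phi(z_{xi}-\alpha).\tag{2}$$
The minimizer lies between $\min_iz_{xi}$ and $\max_iz_{xi}$.

On $E=W^M\times\mathbb R^{\mathcal H}$, define
$$F(U,\alpha)=g(U)-\sum_{x\in\mathcal H}\sum_{i=0}^M\nu_xf_{xi}(z_{xi}-\alpha_x),\qquad f_{xi}(u)=n_xp_{xi}\phi(u)+\sigma u^2.$$

Take $U$ to be the constrained MLE minus $\Theta_\star$, with its rows projected onto $W$, and take $\alpha_x$ from (2). Then $|z_{xi}-\alpha_x|\le2\sqrt2S$, so the quadratic terms total at most $16\sigma S^2P=1$. Omitting the light arms only increases the value, since $\Psi_x\ge0$. Therefore
$$\sup F\ge\Lambda_t-1>\lambda+3D=(1+\epsilon)\lambda+2P\gamma.\tag{3}$$

#### 2. Compressing to a vertex

Define levels by $c_0=0$ and $c_{j+1}=(1+\epsilon)c_j+\gamma$. Let $f_e$ be $C^2$ and strongly convex, with $f_e(0)=f_e'(0)=0$. The function $k_e(u)=uf_e'(u)-f_e(u)$ increases strictly from $0$ to $\infty$ as $u$ moves away from zero in either direction. For $j\in\mathbb Z$, let the *knot* $u_{e,j}$ be the point with the sign of $j$ at which $k_e=c_{|j|}$.

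**Lemma 1.** Let $E$ be a finite-dimensional space, and let $e$ range over at most $P$ indices. Suppose that $g\in E^*$, that the functionals $a_e$ span $E^*$, and that $\nu_e\in[1,2]$. Set $F(v)=g(v)-\sum_e\nu_ef_e(a_e(v))$.

If $\sup F>(1+\epsilon)\lambda+2P\gamma$, then there are $v\in E$, a set $J$ of $\dim E$ indices, and integers $(j_e)_{e\in J}$ such that:

1. $F(v)\ge\lambda$;
2. $v$ is the unique solution of $a_e(v)=u_{e,j_e}$, $e\in J$;
3. $\sum_{e\in J}c_{(|j_e|-1)_+}\le\lambda$;
4. $k_e(a_e(v))\le(1+\epsilon)\lambda+\gamma$ for every $e$.

*Proof.* Let $I_e$ be the convex conjugate of $f_e$. At $w_{e,j}=f_e'(u_{e,j})$, it has value $c_{|j|}$ and slope $u_{e,j}$. Let $\tilde I_e$ be the supremum of the tangents at these points. This function is finite, nonnegative, convex and coercive.

For $w\in[w_{e,j},w_{e,j+1})$ with $j\ge0$,
$$c_j\le\tilde I_e(w)\le I_e(w)\le c_{j+1},\tag{4}$$
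and the endpoints of $\partial\tilde I_e(w)$ belong to $\{u_{e,j},u_{e,j+1}\}$. The analogous statements hold for $w<0$. In particular, $I_e\le(1+\epsilon)\tilde I_e+\gamma$.

For $s\in\mathbb R$, define
$$h(s)=\min\Big\{\sum_e\nu_e\tilde I_e(w_e):\ \sum_e\nu_ew_ea_e=sg\Big\}.$$
This function is finite and convex, hence continuous, and $h(0)=0$. For a minimizer $w$ at $s=1$, Fenchel's inequality gives
$$\sup F\le\sum_e\nu_eI_e(w_e)\le(1+\epsilon)h(1)+2P\gamma.$$
Thus $h(1)>\lambda$. Choose $s\in(0,1)$ with $h(s)=\lambda$, and now let $w$ be a minimizer at this $s$.

By the Lagrange multiplier rule, the set
$$\{v:\ a_e(v)\in\partial\tilde I_e(w_e)\text{ for all }e\}$$
is nonempty. It is a bounded polytope because the $a_e$ span $E^*$. Let $v$ be a vertex. Choosing $\dim E$ linearly independent tight constraints gives claim 2. Claims 3 and 4 follow from (4) and $\sum_e\tilde I_e(w_e)\le\lambda$.

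For $u\in\partial\tilde I_e(w_e)$, we have
$$f_e(u)\le\sup_{w'}\{uw'-\tilde I_e(w')\}=uw_e-\tilde I_e(w_e).$$
Summing yields $0\le\sum_e\nu_ef_e(a_e(v))\le sg(v)-\lambda$. Hence $g(v)>0$ and $F(v)\ge\lambda+(1-s)g(v)\ge\lambda$. ∎

By (3), the lemma applies with $e=(x,i)$ and $a_e(U,\alpha)=z_{xi}-\alpha_x$. These functionals span $E^*$: if they all vanish, then $i=0$ gives $\alpha=0$, and then $U=0$. Let $(U,\alpha)$ be the resulting vertex, and put $J_x=\{i:(x,i)\in J\}$.

Each $J_x$ is nonempty, since otherwise $\alpha_x$ would be undetermined. Consequently
$$\sum_{x\in\mathcal H}(|J_x|-1)=M\dim W\le D.$$
So the set $\mathcal I=\{x:|J_x|\ge2\}$ has at most $R$ arms, and $\sum_{x\in\mathcal I}|J_x|\le D+R$.

The single equation of an arm outside $\mathcal I$ only determines its $\alpha_x$. Therefore $U$ is the unique element of $W^M$ satisfying
$$\langle U_i-U_{i'},x\rangle=u_{(x,i),j_{xi}}-u_{(x,i'),j_{xi'}}\qquad(x\in\mathcal I,\ i,i'\in J_x).$$
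Uniqueness forces $\mathcal I$ to span $W$. It follows that **$U$ is determined by $\mathcal I$ and the data $(J_x,\ n_x,\ (j_{xi})_{i\in J_x})_{x\in\mathcal I}$.** Let $\mathcal G$ consist of all $U$ that arise in this way from any possible data with $t\le T$.

#### 3. Restoring the light arms

We have $ue^u-e^u+1=\int_0^uve^v\,dv\ge\frac14\min\{u^2,1\}$. For a heavy arm and $u=z_{xi}-\alpha_x$, claim 4 therefore gives
$$\tfrac14n_xp_{xi}\min\{u^2,1\}+\sigma u^2\le3\lambda.$$
Since $p_{xi}\ge e^{-2S}/(M+1)$, it follows that $n_xu^2\le(12\lambda/p_{xi})(3\lambda/\sigma)\le Q$. Applying this to outcomes $i$ and $0$ gives $n_xz_{xi}^2\le4Q$. Hence $\|U_i\|^2_{V_{\mathcal H}}\le4KQ$.

Using $\Psi_x(U)\le\frac12\sum_iz_{xi}^2$ and (1),
$$\sum_{x\text{ light}}N_x\Psi_x(U)\le\sum_{i=1}^M\|U_i\|^2_{V_{\rm light}}\le8MK^2\tau Q=1.$$
By (2) and claim 1, $\Phi_t(U)\ge F(U,\alpha)-1\ge\lambda-1$.

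#### 4. Counting the witnesses

*Arms and outcomes.* Pad the menu to $K$ elements if necessary. Choose $R$ arms containing $\mathcal I$, and then at most $D+R$ of their $R(M+1)$ arm–outcome pairs. Since $d(M+1)\le D+R\le R(M+1)$, the number of choices is at most
$$\Big(\frac{eK}R\Big)^R\Big(\frac{eR}d\Big)^{D+R}\le e^{2D}\Big(\frac{eK}d\Big)^D\Big(\frac Rd\Big)^R.\tag{5}$$
The last step uses $R\in\{K,D\}$.

*Knots.* We have $\epsilon c_j=\gamma((1+\epsilon)^j-1)$. Comparison with an integral gives
$$\sum_{j\ge1}e^{-\epsilon c_j}\le\frac1{\log(1+\epsilon)}\int_0^\infty\frac{e^{-\gamma v}}{1+v}\,dv\le2y\log(1+1/\gamma)\le2.2y^2.$$
For the middle step, the integral equals $\mathbb E\log(1+Z/\gamma)$ with $Z$ standard exponential, and Jensen's inequality applies. The last step uses $1/\gamma\le2K/d$.

Thus $\sum_{j\in\mathbb Z}e^{-\epsilon c_{(|j|-1)_+}}\le3+4.4y^2\le8y^2$. By claim 3, the product of these weights over an admissible tuple is at least $e^{-D}$. A tuple has at most $2D$ entries, so the number of tuples is at most
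$$e^D(8y^2)^{2D}.\tag{6}$$

*Sample counts.* Choose a basis $\mathcal B\subseteq\mathcal I$ of $W$ that maximizes the volume spanned by the vectors $\sqrt{n_x}\,x$. By Cramer's rule, every $\sqrt{n_x}\,x$ with $x\in\mathcal I$ has coefficients in $[-1,1]$ in this weighted basis. Also, $V_{\mathcal B}\preceq V$, these matrices have the same range, and $x$ is heavy. Hence
$$\tau\le n_x\,x^\top V_{\mathcal B}^\dagger x\le d\qquad(x\in\mathcal I).$$
Given $\mathcal B$ and its counts, each remaining $n_x$ therefore has at most
$$\log_2(2d/\tau)\le\log_2\big(e^{11+3S}(KM)^6y^2\big)\le11\bar Sy$$
possible values.

Give a count $n$ the weight $e^{-dn/T}$. The powers of two have total weight at most $4\ell$. Every admissible tuple has product weight at least $e^{-d}$, because $\sum_xn_x\le T$. There are at most $2^R$ choices of $\mathcal B$, and $|\mathcal B|\le d$. So the number of count tuples is at most
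$$2^Re^d(4\ell)^d\min\{4\ell,11\bar Sy\}^{R-d}\le(22ey)^D\,\ell^d\min\{\ell,\bar S\}^{R-d}.\tag{7}$$

Multiplying (5), (6) and (7) proves Proposition 1. ∎

#### Combining the steps

First let $S<\infty$. For fixed $U$, the process $e^{\Phi_t(U)}$ is a nonnegative martingale with mean one. Ville's inequality [Ville, 1939] gives $\mathbb P[\exists t:\Phi_t(U)\ge v]\le e^{-v}$.

The sequence $H_t\ge D$ is nondecreasing and tends to infinity. For $k\ge1$, let epoch $k$ be the finite set of times with $kD\le H_t<(k+1)D$. If it is nonempty, apply Proposition 1 at its last time, with
$$b=k+D^{-1}\log(1/\delta),\qquad y=b+7\log b+34\le35b.$$
The probability that $\Lambda_t>Dy+3D+1$ at some time in this epoch is at most
$$\exp\{(k+13)D+5D\log y+1-Dy\}\le\frac{\delta}{9k^2}.$$
These probabilities sum to less than $\delta/2$. Since $b\le B_t/D$ throughout the epoch, the first entry of the minimum is valid with probability at least $1-\delta/2$.

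As $S\uparrow\infty$, the statistic $\Lambda_t$ increases to its unconstrained version, while the first entry never exceeds its value at $S=\infty$. Monotone convergence therefore covers $S=\infty$.

For the second entry, let $\pi=\mathcal N(0,S^2I/D)$ and $\Sigma=\sum_{s<t}x_sx_s^\top$. We have $\nabla^2\mathcal L_t\preceq\frac12I_M\otimes\Sigma$. Expand $\mathcal L_t+\frac D{2S^2}\|\cdot\|_F^2$ around the constrained MLE and integrate. The linear term can be dropped by symmetry, which gives
$$-\log\int e^{-\mathcal L_t}d\pi\le\mathcal L_t^{\min}+\frac D2+\frac M2\log\det\Big(I+\frac{S^2\Sigma}{2D}\Big).$$
Bound the determinant using $\operatorname{tr}\Sigma\le t$. Then apply Ville's inequality to $\int e^{\mathcal L_t(\Theta_\star)-\mathcal L_t}d\pi$ with failure probability $\delta/2$. ∎

### Proof of Theorem 2

All the upper bounds follow from Theorem 1. Write $\ell=\ell_T$ and $R=\min\{K,D\}$.

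#### 1. Scanning for a large deviation

A *scan at level $y$* tracks one outcome, of probability $p\le1/2$, through a sequence of batches. A batch of $N$ plays with weight $\xi>0$ has *score* $\xi(\text{count}-Np)$ and *information* $\xi^2Np(1-p)$. We require that $Np(1-p)\ge e^{3y}$, and that each batch has $q=\lceil y\rceil+1$ times the information of the previous batch.

A batch *succeeds* if its squared score is at least $2y$ times its information and its score has the sign of the total earlier score (positive if that total is zero). The scan stops at its first success.

The Berry–Esseen error for one batch is at most $e^{-3y/2}$. So, for $y$ above an absolute constant, each batch succeeds with conditional probability at least $e^{-y}/y$. The total information is at most $1+1/y$ times that of the last batch. On success, therefore,
$$(\text{total score})^2\ge2(y-1)\cdot(\text{total information}).\tag{8}$$

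To scan a *window* $[v,e^wv]$, take $\xi=1$ and the level $y(w)=\log w-3\log\log w$. Start with the smallest batch whose information is at least $v$, and allow $\lfloor w/\log q\rfloor$ batches. Suppose that $w$ is large and $v\ge w^3$. Then the requirements hold, and the total information stays in the window. At least $y^2e^y$ batches are allowed, so the scan fails with probability at most $e^{-y}$.

#### 2. Proof of (a)

Let $m=\lceil R/d\rceil\le M$ and $\omega=\min\{S/\sqrt d,\ell\}$. We prove that, whenever $T\ge dM^4$ and $S\ge\sqrt d$,
$$\rho^\star\ge d\log\ell+(R-d)\log\omega-CR\log\big(2m\log(e\ell)\big).\tag{9}$$
This implies (a). We may assume that $\ell$ exceeds an absolute constant, because $\rho^\star\ge0$.

Put $\Delta=\omega/(10m^3)$. Suppose first that $m=1$ or $\Delta\ge60\log(m\ell)$. In both cases $m\le\ell$.

*The instance.* Write $R=\sum_{c=1}^dm_c$ with $1\le m_c\le m$. Use the arms $(a/m)\mathbf e_c$ for $1\le a\le m_c$. For $1\le j\le m$, let every entry in row $j$ of $\Theta_\star$ equal $-m(m-j)\Delta$, and let the other rows vanish. Then $\|\Theta_\star\|_F\le S/10$. The outcome probabilities on arm $a$ satisfy
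$$\frac{p_{aj}}{p_{aa}}=e^{-a(a-j)\Delta}\quad(1\le j\le m),\qquad \frac{e^{-\ell/10}}{M+1}\le p_{aa}\le\frac12.$$

*The policy.* Treat the coordinates in turn. In coordinate $c$, for $a=1,\dots,m_c$, scan outcome $a$ on arm $a$. Let $y_a$, $N_a$ and $v_a$ be the level, length and total information of this scan. The first window is $[e^{\ell/10},e^{\ell/5}]$. For $a\ge2$, the window is
$$\big[v_{a-1}e^{(a-2/3)\Delta},\ v_{a-1}e^{(a-1/3)\Delta}\big].$$
Every $v_a$ is at most $e^{0.3\ell}$, so the policy uses at most $4dM^2e^{0.4\ell}<T$ rounds.

For $j<a$, we have $\log(v_a/v_j)\le(a-j)(a-\frac13)\Delta$. For $j>a$, we have $\log(v_j/v_a)\ge(j-a)(a+\frac13)\Delta$. In both cases,
$$\frac{v_a\,p_{aj}}{v_j\,p_{aa}}\le e^{-\Delta/3}.\tag{10}$$

*The competitor.* If scan $(c,a)$ succeeds, set $U_{ac}=\pm\frac ma\sqrt{2(y_a-1)/v_a}$, with the sign of its score. Set all other entries to zero. Each entry is at most $m\sqrt{2\ell}\,e^{-\ell/20}$ in absolute value, so $\|\Theta_\star+U\|_F\le S$.

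Consider arm $a$ in coordinate $c$. Let $z_j=(a/m)U_{jc}$, and let $Z_j$ be the centered count of outcome $j$ on this arm. Tilting by $z$ multiplies each probability by at most $e^{2\|z\|_\infty}$. By Taylor's theorem, this arm contributes to $\Phi(U)$ at least
$$\sum_jZ_jz_j-\tfrac12e^{2\|z\|_\infty}N_a\operatorname{Var}_{p_a}(z).$$

For $j\ne a$, inequality (10) gives $\sqrt{N_ap_{aj}}\,|z_j|\le2(m\ell)^{-9}$. At most $m$ of the $z_j$ are nonzero, so
$$\sqrt{N_a\operatorname{Var}_{p_a}(z)}\le\sqrt{v_a}\,|z_a|+2(m\ell)^{-8}.$$
On success, (8) gives $Z_az_a\ge2(y_a-1)$. The contribution is therefore at least
$$y_a-2-\Big(y_a\mathbf 1\{\text{failure}\}+\sum_{j\ne a}|Z_jz_j|\Big).$$

Given the earlier scans, $N_a$ has at most $\ell$ possible values. At each fixed sample size $N$, the variable $|Z_j|/\sqrt{Np_{aj}}$ has mean at most one. Hence the bracket has mean at most $\sup_{y\ge0}ye^{-y}+2(m\ell)^{-8}\le1$.

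By Markov's inequality, with probability at least $1/2$,
$$\Phi(U)\ge d\,y(\ell/10)+(R-d)\,y(\Delta/3)-4R,$$
where the middle term is absent if $m=1$. This gives (9).

Finally, suppose that $m>1$ and $\Delta<60\log(m\ell)$. Then $\log\omega\le C\log(2m\log(e\ell))$. The construction with $\Theta_\star=0$ and one scan per coordinate already gives (9).

#### 3. Proof of (b)

Put $b=B_T/d\le\ell/10$. We may assume that $b$ exceeds an absolute constant. Take $\Theta_\star=0$ and
$$y=b-3\log b,\qquad k=\lfloor K/d\rfloor,\qquad h=\lfloor\ell/(2\log q)\rfloor.$$

In each coordinate $c$, run a single scan through the arms $\xi_i\mathbf e_c$, with weights $\xi_i=q^{h(i-k)/2}$ for $i=1,\dots,k$. On each arm use the batch sizes $\lceil4e^{0.3\ell}\rceil q^j$ for $0\le j<h$. These batches meet the requirements of a scan. Since $k\le e^{\ell/10}$, the policy uses at most $5de^{0.9\ell}<T$ rounds.

The number of batches available to each scan is
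$$kh\ge\frac{e^b\delta^{1/d}}{8e\log q}\ge2y^2e^y\delta^{1/d}.$$
The $d$ scans are independent, and each succeeds with probability at least $1-\exp(-2y\delta^{1/d})$.

- If $\delta^{1/d}<1/2$, this probability exceeds $\delta^{1/d}$. All scans then succeed with probability greater than $\delta$.
- Otherwise, Markov's inequality shows that fewer than $d/y$ scans fail, with probability at least $1-ye^{-y}>\delta$.

Since $\dot\mu\le1/4$, each coordinate contributes to $\Lambda$ at least its squared total score divided by twice its total information. By (8), $\Lambda\ge d(1-1/y)(y-1)\ge d(y-2)$ with probability greater than $\delta$. This proves (b).

#### 4. Proof of (c)

If one play produces an outcome of probability $\sqrt\delta$, then $\Lambda=\frac12\log\frac1\delta$. Hence $\rho^\star\ge\frac12\log\frac1\delta$.

Next we adapt the rare-outcome construction of Chardon et al. [2026]. Form $d_0=\lfloor d/3\rfloor$ blocks of three coordinates. Give each block $k=\lfloor3K/d\rfloor\ge3$ distinct arms $(1,\cos\vartheta,\sin\vartheta)/\sqrt2$, and play each arm $2M$ times. Using the first coordinate of each block, give every nonzero outcome probability $1/(2Mk)$ on every arm. The inequality $\log(1+u)\le u$ gives
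$$\Phi(U)\ge\sum_{j\ge1}\sum_x\Big(O_{xj}z_{xj}-\frac{e^{z_{xj}}-1}k\Big),$$
where $O_{xj}$ counts outcome $j$ on arm $x$.

Suppose that outcome $j$ occurs exactly once in a block, at angle $\vartheta_0$. Choose the corresponding part of $U_j$ so that $z_{xj}=\log k-L(1-\cos(\vartheta-\vartheta_0))$. Its contribution tends to $\log k$ as $L\to\infty$. Set the remaining parts of $U$ to zero.

Each of the $d_0M$ block–outcome pairs occurs exactly once with probability at least $1/e$. So at least a tenth of them do, with probability at least $(1/e-0.1)/0.9>1/4$. Hence $\rho^\star\gtrsim D\log(eK/d)$.

Finally, (9) with $S=\infty$ gives $\rho^\star\ge\frac12R\log\ell-C'D\log(eK/d)$. The three lower bounds together prove (c). ∎

## 3. Related Work

### Confidence sets from likelihood ratios

The form of $\mathcal C_t$, and the use of a predictor that appears only in the analysis, follow Lee et al. [2024a]. The second entry in Theorem 1 comes from the Gaussian-prior regret bound of Kakade and Ng [2004]; see also Clerico et al. [2025].

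The closest norm-free result is that of Chardon et al. [2026], who bound a Shtarkov sum for a fixed binary design. They also use a dual formula for the likelihood ratio, of the kind that Lemma 1 approximates. Chen et al. [2026] show that scale-free self-normalized bounds are impossible for unrestricted adaptive designs when $d\ge2$, which explains the need for a restriction such as a menu.

### Iterated logarithms

Kaufmann and Koolen [2021] treat unstructured arms. Tirinzoni et al. [2020] state an $O(\log\frac1\delta+d\log\log n)$ bound for ridge regression with Gaussian noise, finitely many context–arm pairs and a bounded parameter. That statement concerns the quadratic loss and is not used here. The union bound over epochs is the standard stitching argument [Howard et al., 2021].

### Compression

Counting short descriptions goes back to Littlestone and Warmuth [1986]. Hanneke et al. [2018] compress regression problems using vertices of linear programs. Identity (2) is the multinomial–Poisson transformation [Baker, 1994]. The maximum-volume basis is a barycentric spanner [Awerbuch and Kleinberg, 2008].

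## 4. Improved Regret of the Optimistic Algorithm

Let $M=1$ and $S<\infty$, and write $\theta$ for $\Theta$. Use the rule of OFULog+ [Lee et al., 2024a] with the new radius: choose $(x_t,\theta_t)$ to maximize $\langle x,\theta\rangle$ over $\mathcal X_t\times\mathcal C_t(\delta)$. With $x_{t,\star}$ the best arm in round $t$, define
$$\mathrm{Reg}(T)=\sum_{t\le T}\big[\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\big],\qquad \frac T{\kappa_\star}=\sum_{t\le T}\dot\mu(\langle x_{t,\star},\theta_\star\rangle).$$

**Theorem 3.** Let $\beta=\beta_T(\delta)$ and $\Gamma=d\log(1+S^2T/d)$. With probability at least $1-\delta$,
$$\mathrm{Reg}(T)\lesssim\underbrace{\beta\sqrt{\Gamma T/\kappa_\star}}_{\text{permanent}}+\underbrace{\beta^2\big(\Gamma+K_T\log(eT)\big)}_{\text{transient}}.$$

Compared with the optimistic bound of Lee et al. [2024b], one factor $\sqrt{\log(ST)}$ in the permanent term becomes $\sqrt{\log(K_T\log T)}$. The transient term depends on $K_T$ instead of the inverse curvature. Elimination methods [Mason et al., 2022] have a better power of $d$ for fixed finite arm-sets, so the gain claimed here is for the optimistic rule.

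*Proof.* Work on the event of Theorem 1. Let $\eta_s=\langle x_s,\theta_\star\rangle$, $w_t=\theta_t-\theta_\star$ and $\psi(z)=\log(1+e^z)$. Define
$$\chi(\eta,z)=\tfrac12\psi(\eta)+\tfrac12\psi(\eta+z)-\psi(\eta+z/2).$$
The midpoint of $\theta_t$ and $\theta_\star$ has loss at least $\mathcal L_t^{\min}$, so
$$\sum_{s<t}\chi(\eta_s,\langle x_s,w_t\rangle)\le\beta^2.\tag{11}$$

We use two inequalities:
$$\chi\ge\frac{\dot\mu(\eta)\min\{z^2,1\}}{8e},\qquad |\mu(\eta+z)-\mu(\eta)|\le4\sqrt{\dot\mu(\eta)\chi}+2\chi.\tag{12}$$
The first follows from $|\ddot\mu|\le\dot\mu$ and the monotonicity of $\chi$ in $|z|$ on each side of zero. For the second, put $p=\mu(\eta)$ and $p'=\mu(\eta+z)$, and assume by symmetry that $p\le1/2$. Then $p\le2\dot\mu(\eta)$, and
$$\chi=-\log\big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big)\ge\tfrac12\big(\sqrt{p'}-\sqrt p\big)^2.$$

By optimism, the regret in round $t$ is at most $\mu(\eta_t+\langle x_t,w_t\rangle)-\mu(\eta_t)$. Suppose that $x_t$ has been played $N$ times before. Call the round *early* if $N\dot\mu(\eta_t)\le8e\beta^2$, and *late* otherwise.

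By (11) and (12), an early round with $N\ge1$ costs at most $21\beta^2/N$. The early rounds therefore cost $O(K_T\beta^2\log(eT))$ in total.

For every late $s\le t$, the same inequalities give $|\langle x_s,w_t\rangle|<1$. Put
$$G_t=S^{-2}I+\sum_{s\le t,\ s\text{ late}}\dot\mu(\eta_s)x_sx_s^\top.$$
Then $\|w_t\|_{G_t}^2\le4+8e\beta^2+\frac14\lesssim\beta^2$. So a late round costs $O(\beta\dot\mu(\eta_t)\|x_t\|_{G_t^{-1}})$.

Telescoping $\log\det G_t$ gives $\sum_{\rm late}\dot\mu(\eta_t)\|x_t\|^2_{G_t^{-1}}\le\Gamma$. As in Abeille et al. [2021], $\sum_t\dot\mu(\eta_t)\le T/\kappa_\star+\mathrm{Reg}(T)$, because $p(1-p)$ is $1$-Lipschitz. By Cauchy–Schwarz,
$$\mathrm{Reg}(T)\lesssim\beta\sqrt{\Gamma\big(T/\kappa_\star+\mathrm{Reg}(T)\big)}+K_T\beta^2\log(eT).$$
Solving this inequality completes the proof. ∎

## 5. Conclusion and Future Works

### Conclusion

1. For logistic bandits with $K$ arms, the squared radius $\log\frac1\delta+d\log\frac{eK}d+d\log\log t$ suffices up to lower-order terms, with no norm bound. Its leading constants are optimal in the range of Theorem 2(b).
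2. With $M+1$ outcomes, the norm bound costs $(\min\{K,dM\}-d)\log\min\{S,\log t\}$, and this coefficient is exact.

### Future Works

1. For infinite menus, Theorem 1 reduces to the known bound. Which structured infinite arm-sets allow a smaller radius for the multinomial loss?
2. The constants $7$ and $38$ are not optimized, so the new entry is numerically smaller only when $St$ is very large. Can a mixture over the witnesses reduce them?
3. What is the exact constant of the term $dM\log(eK/d)$ when $M$ grows with $K$?
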